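# On the Memory Needed by a Universal Nonlinearity for Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—No fixed nonlinearity stabilizes the separation of all non-Gaussian signals at unit output variance, and the usual remedy is a parameter matched to the sources. This paper asks whether a short memory can replace that parameter. We consider equivariant adaptive algorithms that whiten their outputs, applied to noiseless invertible mixtures of zero-mean, temporally i.i.d. sources of finite variance. In this class, one delay is necessary and sufficient. First, for every memoryless update of polynomial growth, there are non-Gaussian sources for which no separating solution is linearly stable. Second, we give an explicit algebraic function of two successive samples whose averaged dynamics converge exponentially fast to a separating solution, from almost every initial matrix, whenever at most one source is Gaussian. The function depends only on the number of sources. No density, symmetry, nonzero cumulant, or moment above the second is assumed. With decreasing steps, the on-line algorithm separates with probability tending to one as the initial step size tends to zero. The construction rests on a quartic polynomial contrast that has no spurious local maxima for any such sources.**

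***Index Terms*—Blind source separation, global convergence, Stein operator, threshold nonlinearity, universal nonlinearities.**

## I. Introduction

Adaptive separation algorithms learn about their sources through a nonlinear function of their outputs. Let the measurements and outputs be

$$x_t=As_t,\qquad u_t=W_tx_t \tag{1}$$

where $A$ is an unknown invertible $M\times M$ matrix and $M\ge2$. Throughout, the vectors $s_t$ are independent and identically distributed (i.i.d.), and their entries are independent with zero mean and unit variance. We study the equivariant updates

$$W_{t+1}=W_t+\mu_t\left(I-u_tu_t^T+\Omega_t\right)W_t,\qquad \Omega_t^T=-\Omega_t. \tag{2}$$

The symmetric term whitens the outputs, and $\Omega_t$ rotates them. The choice $\Omega=ug(u)^T-g(u)u^T$ is the EASI algorithm [2]. It is locally stable at separation if every source $U$ has a positive margin

$$\kappa=E\{g'(U)\}-E\{Ug(U)\}. \tag{3}$$

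Mathis and Douglas [1] examined this condition in the setting of the natural gradient algorithm. They concluded that no fixed $g$ meets it for all non-Gaussian sources. They also showed that a threshold nonlinearity meets it for any smooth, symmetric, non-Gaussian density, provided that the threshold suits the source. Their argument does not say which threshold to use. Two questions follow.

- *Memory:* Can a fixed nonlinearity become universal if it acts on several successive samples, and how many does it need?
- *Convergence:* Can such a nonlinearity find the sources from an almost arbitrary initial matrix?

Earlier remedies switch the nonlinearity or estimate it from the data [4], [5]. Global convergence is known for deflation based on nonzero kurtoses [6] and for contrasts with a hidden convexity property [7]. The characteristic-function contrast of [8] needs only finite variance, but its global analysis assumes that a third derivative has constant sign on each half-line. Even the exact entropy can have mixing local minima [9]. Independence criteria [10], [11] cover general sources, with guarantees that concern their global optimizers. The algebraic methods of [12], [13] avoid local optima by diagonalizing matrices estimated from a batch of data, and the finite-sample bounds of [13] assume a nonzero higher cumulant. We know of no earlier fixed update that is globally convergent for all identifiable sources of finite variance.

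In this paper, we construct such an update and show that its memory is the least possible within the class (2). Section II rules out memoryless updates, including those that couple all outputs. Section III defines a function of $W_tx_t$ and $W_tx_{t-1}$ and shows that the associated contrast has no spurious maxima. Section IV proves that the averaged algorithm separates from almost every initial matrix when at most one source is Gaussian, which is the condition for identifiability [3]. Section V treats the on-line algorithm.

Several ingredients are borrowed. They are the two-sample Stein operator of [14], [15], the constant modulus cost [16], the triangular coupling of [6], [17], and the use of convexity in squared coordinates [6], [7]. The new element is a kernel for which enough of this convexity holds regardless of the source distributions.

## II. Memoryless Nonlinearities

### A. Problem Statement

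We call the update (2) *memoryless* if $\Omega_t=\Omega(u_t)$. It has *one delay* if $\Omega_t=\Omega(u_t,u_t')$ with $u'_t=W_tx_{t-1}$. In both cases, $\Omega$ is a fixed measurable function.

Let $s$ and $s'$ be independent copies of the source vector. The averaged equation for $P=WA$, in continuous time $\tau$, is

$$\dot P=\left(I-PP^T+\bar\Omega(P)\right)P,\qquad \bar\Omega(P)=E\{\Omega(Ps,Ps')\}. \tag{4}$$

Write $P=QH$, with $Q$ orthogonal and $H$ positive definite. Substitution shows that (4) is solved by

$$\dot H=H-H^3,\qquad \dot Q=\bar\Omega(QH)\,Q. \tag{5}$$

Hence $H\to I$ exponentially fast, whatever $\Omega$ is. By a *separating matrix* we therefore mean a signed permutation matrix. Lebesgue measure on $P$ has the same null sets as the product of Haar measure on $Q$ and Lebesgue measure on $H$.

*Definition:* The function $\Omega$ is *universal* if the following holds for every choice of sources of which at most one is Gaussian. The mean $\bar\Omega(P)$ exists for all invertible $P$, and for almost every $P(0)$, the solution of (4) converges exponentially fast to a separating matrix.

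Exponential convergence is the counterpart of requiring a strictly positive margin in (3). Likewise, we call an equilibrium *linearly stable* if all eigenvalues of its Jacobian have negative real parts.

We need a version of the standard fact that saddle points attract only a null set. Call a zero of a vector field *unstable* if the Jacobian there is symmetric with a positive largest eigenvalue. Call it *marginal* if the Jacobian is symmetric with largest eigenvalue zero.

*Lemma 1:* Consider $\dot y=F(y)+r(\tau,y)$ on a compact Riemannian manifold of positive dimension. Let $F$ be $C^1$, and let $r(\tau,\cdot)$ be a continuous family of $C^1$ fields that tends to zero in the $C^1$ norm. Then the following sets have measure zero:

a) the initial points whose trajectories converge to some unstable zero of $F$;

b) the initial points whose trajectories converge exponentially fast to a given marginal zero of $F$.

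The proof is in Appendix A.

### B. Difficult Distributions for an Arbitrary Update

Distributions that defeat particular scalar nonlinearities appear in [1] and, more recently, in [19]. A moment-matching argument extends the idea to all memoryless updates.

*Theorem 1:* Let $\Omega$ be memoryless and bounded by a polynomial. Then there are $M$ non-Gaussian sources with smooth, positive, symmetric densities for which no separating matrix is a linearly stable equilibrium of (4). For these sources, exponential convergence to a separating matrix occurs only from a null set of initial matrices.

*Proof:* Let $\gamma$ be the standard Gaussian density. We use densities $p_j=\gamma+h_j$, where $h_j$ is smooth, even, and compactly supported, with $\int h_j=\int x^2h_j=0$. Such perturbations form an infinite-dimensional space. The function

$$\bar\Omega(P)=|\det P|^{-1}\int\Omega(u)\prod_{j}p_j\big((P^{-1}u)_j\big)\,du \tag{6}$$

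is smooth in $P$ and linear in each $p_j$.

Start with all $h_j=0$, and change the densities one at a time. At each step, require that the values and first derivatives of (6) at the $2^MM!$ separating matrices remain the same. These are finitely many homogeneous linear conditions on $h_j$, so they have a nonzero solution. We scale it so that $p_j>0$.

For Gaussian sources, $\bar\Omega(Q)$ equals a constant $\Omega_0$ on the orthogonal group. If $\Omega_0\ne0$, no separating matrix is an equilibrium for the new sources, and so none is a limit. If $\Omega_0=0$, the field $\bar\Omega(Q)Q$ and its Jacobian both vanish at every separating matrix. Apply Lemma 1b) to (5) for each $H(0)$, and use Fubini's theorem. □

The growth condition excludes no universal function. Without it, there are distinct points $u^{(n)}$, $n\ge1$, with $\|\Omega(u^{(n)})\|\ge2^{nM}(1+|u^{(n)}|^2)^M$. Give source $j$ the mass $2^{-n-2}/(1+|u^{(n)}|^2)$ at each of $\pm u_j^{(n)}$, and place the remaining mass symmetrically so that the variance is one. Then $E\|\Omega(s)\|=\infty$. Thus no memoryless function is universal.

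### C. The Previous Sample as a Threshold

The obstacle in Theorem 1 is that (6) is linear in each density. With two samples the mean becomes quadratic, and a quadratic expression can be a square.

The threshold nonlinearity $g_\vartheta(u)=\operatorname{sign}(u)1\{|u|\ge\vartheta\}$ shows how this happens. For a bounded, continuous, symmetric density $p$ of unit variance, its margin is $2D(\vartheta)$, where

$$D(\vartheta)=p(\vartheta)-\int_\vartheta^\infty xp(x)\,dx. \tag{7}$$

The function $D$ vanishes identically only for the Gaussian density [1]. Now let the previous sample set the threshold, and put

$$g(u,u')=g_{|u'|}(u)-|u'|\operatorname{sign}(u)\min(|u|,|u'|). \tag{8}$$

Averaging (8) over $u'$ gives $2\int_0^\infty D(\vartheta)g_\vartheta(u)\,d\vartheta$. The margin of this averaged nonlinearity is

$$\kappa=4\int_0^\infty D(\vartheta)^2\,d\vartheta \tag{9}$$

which is positive for every non-Gaussian $p$ of this kind. No threshold has to be chosen.

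This calculation is local, and it requires a symmetric density. The construction below removes both restrictions.

## III. A Nonlinearity With One Delay

### A. Construction

Set

$$a=\frac1{400M},\qquad \beta(r)=\frac{a}{1+\sqrt{1+ar}},\qquad w(d)=\sqrt{\beta(|d|^2)}\;d \tag{10}$$

for $d\in\mathbb R^M$. The map $w$ compresses its argument radially, so that $|w|^4$ grows only like $|d|^2$. We apply a cubic nonlinearity to the compressed vector:

$$f_{ik}(d)=4\left(w_i(d)^3-w_i(d)\right)w_k(d). \tag{11}$$

For a symmetric matrix $R$ and a smooth even function $f$ with $f(0)=0$, define

$$\mathcal S_Rf(u,u')=u^TRu'\,\big[f(d)-f(u)-f(u')\big]+d^TR\nabla f(d)-\operatorname{tr}\big(R\nabla^2f(d)\big) \tag{12}$$

where $d=u-u'$. Without the terms $f(u)$ and $f(u')$, this is the Gaussian Stein kernel [14], [15]

$$\sum_{l,m}R_{lm}(u_l-\partial_{u_l})(u'_m-\partial_{u'_m})f(u-u').$$

The two extra terms make (12) integrable under second moments alone.

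For an index set $\mathcal I$, let $\Pi_{\mathcal I}$ be the projector onto the coordinates in $\mathcal I$. The proposed nonlinearity has zero diagonal and

$$\boxed{\;\Omega_{ik}(u,u')=-\Omega_{ki}(u,u')=\mathcal S_{\Pi_{\{i,\dots,M\}}}f_{ik}(u,u'),\qquad i<k.\;} \tag{13}$$

### B. Moment Bounds

Let $f$ be any monomial of degree two or four in $w$. By (10), its derivatives of order $m$ are $O((1+|d|)^{2-m})$. In particular, its Hessian is bounded. Also, every even $f$ with $f(0)=0$ satisfies

$$f(u-u')-f(u)-f(u')=-\int_0^1\!\!\int_0^1u^T\nabla^2f(\theta u-\theta'u')\,u'\,d\theta\,d\theta'. \tag{14}$$

It follows that

$$|\mathcal S_Rf(u,u')|\le \mathrm{const}\cdot\|R\|\,\|\nabla^2f\|_\infty\,(1+|u|^2)(1+|u'|^2). \tag{15}$$

Let $P$ range over a compact set of invertible matrices. As functions of $d$, both $f(Pd)$ and its derivatives with respect to $P$ are even, vanish at zero, and have uniformly bounded Hessians. We may therefore apply (14) to them. The last two terms of (12), evaluated at $(Ps,Ps')$, have $P$-derivatives of order $1+|s-s'|^2$. Consequently, $\mathcal S_Rf(Ps,Ps')$ and its $P$-gradient are bounded by a constant times

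$$Z=(1+|s|^2)(1+|s'|^2). \tag{16}$$

Since $E\{Z\}=(1+M)^2$, the expectation of $\mathcal S_Rf(Ps,Ps')$ exists and is $C^1$ in $P$. The same holds for $\bar\Omega$, so the solutions of (5) exist for all $\tau\ge0$.

### C. The Associated Contrast

For $q\in\mathbb R^M$, let

$$\chi_q(d)=(q^Tw(d))^4-2(q^Tw(d))^2,\qquad J(q;R,H)=E\{\mathcal S_R\chi_q(Hs,Hs')\}. \tag{17}$$

Up to a constant, $\chi_q$ is the constant modulus cost of $q^Tw$. The function $J$ is a quartic polynomial in $q$. Its coefficients are linear in $R$ and $C^1$ in $H$.

Let $q_i^T$ be the rows of an orthogonal matrix $Q$. We have $w(Qd)=Qw(d)$ and $\mathcal S_Rf(Qy,Qy')=\mathcal S_{Q^TRQ}(f\circ Q)(y,y')$. For $i<k$, these identities give

$$\bar\Omega_{ik}(QH)=q_k^T\nabla J(q_i;R_i,H),\qquad R_i=I-\sum_{l<i}q_lq_l^T \tag{18}$$

where the gradient is taken with respect to $q$.

Suppose that the outputs are white and that the earlier rows have extracted all sources outside a set $\mathcal I$. The next row then sees the contrast

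$$J_{\mathcal I}(q)=J(q;\Pi_{\mathcal I},I).$$

The following estimate is the main step of the paper.

*Lemma 2:* For arbitrary sources of zero mean and unit variance, there are numbers $\lambda_1,\dots,\lambda_M\ge0$, with $\lambda_j=0$ if and only if $s_j$ is Gaussian, that have the following property. For every nonempty $\mathcal I$,

$$J_{\mathcal I}(q)=\Phi(z)=b^Tz+z^TCz,\qquad z_k=q_k^2 \tag{19}$$

with $C$ symmetric. With $\Lambda=\max_{j\in\mathcal I}\lambda_j$, every $k\in\mathcal I$ satisfies

$$|b_k-\lambda_k|\le\frac{\Lambda}{12},\qquad |C_{kk}-\lambda_k|+\sum_{l\ne k}|C_{kl}|\le\frac{\Lambda}{12}. \tag{20}$$

The proof is in Appendix B. The lemma says that $J_{\mathcal I}$ is close to $\sum_{j\in\mathcal I}\lambda_j(q_j^2+q_j^4)$. Thus $\lambda_j$ acts as a kurtosis that is positive for every non-Gaussian source. The error is proportional to $\Lambda$, so the estimate remains useful however close the sources are to Gaussian.

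### D. Absence of Spurious Maxima

From now on, we restrict $J_{\mathcal I}$ to the unit sphere of $\mathbb R^{\mathcal I}$. Then $z$ lies in the probability simplex, and the gradient on the sphere has components

$$(\operatorname{grad}J_{\mathcal I})_k=2q_kG_k(z),\qquad G_k(z)=\partial_k\Phi(z)-\sum_lz_l\,\partial_l\Phi(z). \tag{21}$$

Let $\mathcal K(z)$ be the set of indices $k\in\mathcal I$ that maximize $\partial_k\Phi(z)$, and let $e_j$ be the $j$th coordinate vector.

*Theorem 2:* Suppose that $\mathcal I$ contains a non-Gaussian source. At every critical point $q$ of $J_{\mathcal I}$ on the sphere, either the Hessian has a positive eigenvalue, or $q=\pm e_j$ with $j\in\mathcal K(e_j)$ and $s_j$ non-Gaussian. In particular, every local maximum extracts a non-Gaussian source.

*Proof:* By (20), $\partial_k\Phi(z)$ differs from $\lambda_k(1+2z_k)$ by at most $\Lambda/4$. Compare an index $k\in\mathcal K(z)$ with one at which $\lambda_j=\Lambda$. This gives $3\lambda_k+\Lambda/4\ge\Lambda-\Lambda/4$, so

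$$\lambda_k\ge\Lambda/6>0,\qquad k\in\mathcal K(z). \tag{22}$$

By (20) and (22), the principal submatrix of $C$ indexed by $\mathcal K(z)$ is strictly diagonally dominant with positive diagonal. Hence

$$C_{\mathcal K(z),\mathcal K(z)}\ \text{is positive definite.} \tag{23}$$

At a critical point, $G_k=0$ whenever $q_k\ne0$. There are two cases.

Case 1) Some $G_k$ is positive. Then $q_k=0$, and the Hessian takes the value $2G_k>0$ in the tangent direction $e_k$.

Case 2) All $G_k\le0$. Then $\mathcal K(z)=\{k:G_k=0\}$ contains the support of $q$. If the support has two indices $j\ne k$, the segment $z+\theta(e_j-e_k)$ lifts, for small $|\theta|$, to a smooth curve on the sphere through $q$. The second derivative of $J_{\mathcal I}$ along this curve is $2(e_j-e_k)^TC(e_j-e_k)$, which is positive by (23). Otherwise $q=\pm e_j$ with $j\in\mathcal K(e_j)$, and $s_j$ is non-Gaussian by (22). □

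## IV. Proof of Universality

### A. Convergence of One Output

Each row moves while the whitening and the earlier rows are still settling. We therefore allow a decaying perturbation of the contrast.

*Lemma 3:* Let $\mathcal I$ contain at least two sources, at least one of them non-Gaussian. Let $J_\tau$ be quartic polynomials on $\mathbb R^{\mathcal I}$ whose coefficients are continuous in $\tau$ and converge exponentially fast to those of $J_{\mathcal I}$. Then, for almost every initial point on the sphere, the solution of

$$\dot y=\operatorname{grad}J_\tau(y) \tag{24}$$

converges exponentially fast to some $\pm e_j$. The source $s_j$ is non-Gaussian, and the Hessian of $J_{\mathcal I}$ at the limit is negative definite.

*Proof:* Write (24) as $\dot y=F(y)+r(\tau,y)$, with $F=\operatorname{grad}J_{\mathcal I}$ and $|r|\le\rho(\tau)=\rho_0e^{-c\tau}$, where $\rho_0,c>0$.

We first show that every trajectory converges, by the method of Łojasiewicz (see [18]). The analytic function $V(y,\rho)=J_{\mathcal I}(y)-\rho^2/c$ satisfies

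$$\dot V=|F|^2+F^Tr+2\rho^2\ge\tfrac12\left(|F|^2+\rho^2\right)\ge c_1|\operatorname{grad}V|\,|(\dot y,\dot\rho)| \tag{25}$$

for some $c_1>0$. Let $(y^*,0)$ be an accumulation point, so that $V$ increases strictly to $V^*=V(y^*,0)$. The Łojasiewicz inequality states that $|V^*-V|^\theta\le\mathrm{const}\cdot|\operatorname{grad}V|$ in a neighborhood of this point, for some $\theta\in(0,1)$. There, (25) yields

$$|(\dot y,\dot\rho)|\le-\,\mathrm{const}\cdot\frac{d}{d\tau}(V^*-V)^{1-\theta}.$$

Once the trajectory is close enough to $(y^*,0)$, its remaining length is too small for it to leave the neighborhood. It therefore converges, and $F(y^*)=0$.

By Theorem 2 and Lemma 1a), almost every trajectory has a limit $\pm e_j$, with $j\in\mathcal K=\mathcal K(e_j)$ and $s_j$ non-Gaussian. We next show that convergence to such a point is always exponential.

Put $z_k=y_k^2$. For $k\notin\mathcal K$, we have $G_k(e_j)<0$ and $\dot y_k=2G_k(z)y_k+r_k$. Hence $\zeta=\sum_{k\notin\mathcal K}z_k$ decays exponentially. With $\xi=z-e_j$, equations (19) and (21) give

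$$-G_j(z)=\xi^T\nabla\Phi(z)=\sum_{k\notin\mathcal K}z_kG_k(e_j)+2\xi^TC\xi\ \ge\ -\,\mathrm{const}\cdot\zeta. \tag{26}$$

Here the part of $\xi^TC\xi$ indexed by $\mathcal K$ is nonnegative by (23), and all other terms are $O(\zeta)$. Thus $\dot z_j=4z_jG_j+2y_jr_j$ is bounded above by a decaying exponential. So is

$$1-z_j(\tau)=\int_\tau^\infty\dot z_j$$

which proves exponential convergence.

The Hessian at the limit is diagonal, with entries $2G_k(e_j)\le0$ for $k\ne j$. If one of them is zero, the limit is marginal. By Lemma 1b), this occurs only for a null set of initial points. □

### B. Convergence of All Outputs

*Theorem 3:* The nonlinearity (13) is universal. That is, let the sources have zero mean and unit variance, with at most one of them Gaussian. Then, for almost every $P(0)$, the solution of (4) converges exponentially fast to a separating matrix, and this matrix is a linearly stable equilibrium.

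*Proof:* Fix $H(0)$. By (5) and (18),

$$\dot q_i=(R_i-q_iq_i^T)\nabla J(q_i;R_i,H)-\sum_{k<i}q_k\,q_i^T\nabla J(q_k;R_k,H). \tag{27}$$

For each $i$, the variables $H,q_1,\dots,q_i$ thus form a closed autonomous system.

We use induction on $i\le M-1$. Suppose that, for almost every choice of their initial values, $q_1,\dots,q_{i-1}$ converge exponentially fast to signed coordinate vectors. Fix such a choice. The velocities $\dot q_k$, $k<i$, also decay exponentially, because the closed system is $C^1$ and its limit is an equilibrium. Let $\mathcal I$ be the set of the $M-i+1$ remaining indices. It contains a non-Gaussian source.

Choose a matrix $N(0)$ whose columns are an orthonormal basis of the range of $R_i(0)$, and let

$$\dot N=-\sum_{k<i}q_k\dot q_k^TN. \tag{28}$$

Differentiation shows that $q_k^TN=0$ for $k<i$ and that $N^TN=I$ at all times. Hence $NN^T=R_i$. Moreover, $N$ converges exponentially fast. After multiplying it on the right by a constant orthogonal matrix, we may take the columns of its limit to be $e_j$, $j\in\mathcal I$.

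Put $y=N^Tq_i$, so that $q_i=Ny$. Since $\dot N^Tq_i=0$, equation (27) becomes (24) with

$$J_\tau(y)=J\big(N(\tau)y;R_i(\tau),H(\tau)\big). \tag{29}$$

These polynomials do not depend on $q_i(0)$. By Section III-C, they converge exponentially fast to $J_{\mathcal I}$, so Lemma 3 applies. Under Haar measure, given the earlier rows, $q_i(0)$ is uniform on the sphere orthogonal to them. Fubini's theorem completes the induction step. The last row is determined by orthogonality and continuity, and a final integration over $H(0)$ proves convergence for almost every $P(0)$.

It remains to prove linear stability of the limit $Q^*$. Write $Q=e^{\Theta}Q^*$ with $\Theta$ skew-symmetric. Order the variables in blocks: first $H$, and then $(\Theta_{ik})_{k>i}$ for $i=1,\dots,M-1$.

To first order, $\dot\Theta_{ik}$ equals (18). By (19), the gradient in (18) is parallel to $q_i^*$ at the limit. A variation of $q_k$ therefore contributes only through $\Theta_{ik}$. The variations of $q_i$ and $R_i$ involve only the blocks up to $i$. Hence the Jacobian is block triangular. Its diagonal blocks are $-2I$ and the negative definite Hessians supplied by Lemma 3. □

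Theorem 3 covers the quaternary "difficult" distributions of [1], as well as skewed sources and sources with infinite third moments. If only $r$ sources are non-Gaussian, the same induction shows that, from almost every initial matrix, the first $r$ outputs extract them.

Not every ordering of the sources need be stable. By (22), each output extracts a source whose $\lambda_j$ is at least one sixth of the largest remaining value.

## V. On-Line Adaptation

We now pass from (4) to the algorithm itself. The usual averaging argument needs no additional moments here.

*Theorem 4:* Under the assumptions of Theorem 3, run (2) with the nonlinearity (13) and $\mu_t=1/t$, starting at time $t=n$ from a fixed matrix. For almost every such matrix, the probability that $W_tA$ converges to a separating matrix tends to one as $n\to\infty$.

*Proof:* Write the recursion as $P_{t+1}=P_t+F_t(P_t)/t$. The mean $\bar F$ of $F_t$ is the right-hand side of (4). On compact sets of invertible matrices, $F_t$ and its gradient are bounded by a constant times $Z_t$, which is (16) evaluated at $(s_t,s_{t-1})$.

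Apply the strong law of large numbers separately to even and odd $t$. Almost surely, the running averages of $Z_t$ converge to $E\{Z\}$, and those of $F_t$ converge to $\bar F$ on a countable dense set. The gradient bound makes the latter convergence locally uniform. Fix such a realization. Summation by parts gives, for every $h>0$,

$$\sum_{m\le t<me^h}\frac{F_t}{t}\to h\bar F,\qquad \sum_{m\le t<me^h}\frac{Z_t}{t}\to hE\{Z\},\qquad m\to\infty. \tag{30}$$

Within such a block, the iterate moves by $O(h)+o(1)$. Its total increment is therefore $h\bar F(P_m)+O(h^2)+o(1)$, which is an Euler step for (4). Apply Gronwall's inequality, and let first $m\to\infty$ and then $h\to0$. For each fixed $\Delta$, the recursion from time $m$ to time $me^\Delta$ follows (4) with an error that tends to zero. This holds uniformly for starting points in a compact set of invertible matrices.

Let $P^*$ be the linearly stable limit given by Theorem 3. Choose a small ball of radius $\delta$ around $P^*$. Then choose $\Delta$ so that the time-$\Delta$ flow of (4) at least halves the distance to $P^*$ on this ball and brings the initial matrix within $\delta/2$ of $P^*$.

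For all sufficiently large $n$, the distances $\delta_k$ from $P^*$ at the ends of successive intervals satisfy

$$\delta_1\le\delta,\qquad \delta_{k+1}\le\delta_k/2+\epsilon_k$$

where $\epsilon_k\le\delta/2$ and $\epsilon_k\to0$. Hence $\delta_k\to0$, and tracking within the intervals gives $P_t\to P^*$. Since this holds for all large $n$ on almost every realization, its probability tends to one. □

## VI. Conclusions

Among equivariant updates with whitened outputs, a fixed universal nonlinearity needs exactly two samples. With one sample, the mean update is linear in each source distribution, and finitely many moment conditions destroy its stability. With two, the function (13) separates every identifiable noiseless mixture of finite-variance sources in the averaged dynamics, from almost every initial matrix.

This is an existence result. The constant $a$ is conservative, the rate depends on the sources and can be very slow, and no claim of statistical efficiency is made. The proofs use the independence of successive samples. It remains open whether a fixed one-delay rule can achieve on-line separation with probability one.

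## Appendix A
## Proof of Lemma 1

We use the standard cone argument. Fix an unstable or marginal zero $y^*$, with Jacobian $L$ and largest eigenvalue $\theta$. In case b), also fix a convergence rate $c>0$. In normal coordinates at $y^*$, split vectors as $h=h_++h_-$, where $h_+$ lies in the top eigenspace of $L$ and $h_-$ is orthogonal to it.

Choose $\delta>0$ so that any other eigenvalue is at most $\theta-\delta$. Choose $0<\epsilon<\delta/4$, with $2\epsilon<\theta$ in case a) and $2\epsilon<c$ in case b). On a small open ball around $y^*$, the Jacobian of $F+r$ is within $\epsilon$ of $L$ at all large times.

Let $h$ be the difference of two trajectories that stay in this ball from a large integer time $\tau_0$ onward. While $|h_+|\ge|h_-|$, we have

$$\frac{d}{d\tau}|h_+|\ge(\theta-2\epsilon)|h_+|,\qquad \frac{d}{d\tau}|h_-|\le(\theta-\delta)|h_-|+2\epsilon|h_+|. \tag{31}$$

Because $4\epsilon<\delta$, the inequality $|h_+|>|h_-|$ persists if it holds at $\tau_0$. In that event, $|h_+|$ is at least a positive multiple of $e^{(\theta-2\epsilon)\tau}$. In case a), this contradicts boundedness. In case b), it is impossible if both trajectories are $y^*+O(e^{-c\tau})$.

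Thus any two of the trajectories in question satisfy $|h_+|\le|h_-|$ at time $\tau_0$. Their positions lie on a Lipschitz graph of positive codimension, which is a null set. The flow from time $0$ to $\tau_0$ is a diffeomorphism, so their initial points also form a null set.

Finally, take the union over integers $\tau_0$. In case a), cover the unstable zeros by countably many of the balls. In case b), take the union over $c=1,1/2,1/3,\dots$. □

## Appendix B
## Proof of Lemma 2

We write $\chi_q$ as a mixture of functions that factor over the sources, and then integrate by parts in the mixing variable.

*1) Gaussian representation:* For $v>0$, define

$$\nu(v)=\sqrt{a/\pi}\;v^{-3/2}e^{-v/a},\qquad \nu_1(v)=\int_v^\infty\nu,\qquad \nu_2(v)=\int_v^\infty\nu_1. \tag{32}$$

The gamma integral gives $\nu_2(0)=\int_0^\infty v\nu\,dv=a$ and

$$\int_0^\infty(1-e^{-vr})\,\nu\,dv=2\left(\sqrt{1+ar}-1\right)=2r\beta(r).$$

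Exchanging the order of integration, we obtain

$$\int_0^\infty\nu_1e^{-vr}dv=2\beta(r),\qquad \int_0^\infty\nu_2e^{-vr}dv=\frac{a-2\beta(r)}{r}=\beta(r)^2.$$

Therefore

$$\chi_q(d)=\int_0^\infty\left[\nu_2(v)(q^Td)^4-\nu_1(v)(q^Td)^2\right]e^{-v|d|^2}dv. \tag{33}$$

Bounding either factor of $\nu$ by its value at the lower limit of integration gives the first two of the inequalities

$$\nu_1\le a\nu,\qquad \nu_1\le2v\nu,\qquad \nu_2\le a\nu_1. \tag{34}$$

The third follows by integrating the first.

Let $\chi_q^\eta$ be the integral (33) restricted to $v>\eta$. The Hessian of $(q^Td)^4e^{-v|d|^2}$ is $O(|d|^2e^{-v|d|^2/2})$, and that of $(q^Td)^2e^{-v|d|^2}$ is $O(1)$. Since $\nu_2\le a$ and $\int\nu_1=a$, the Hessians of $\chi^\eta_q$ are bounded uniformly in $\eta$. By (15) and dominated convergence,

$$J_{\mathcal I}(q)=\lim_{\eta\to0}E\{\mathcal S_{\Pi_{\mathcal I}}\chi_q^\eta(s,s')\}.$$

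For $\eta>0$, the function $\chi_q^\eta$ is bounded. The terms $s_js_j'\chi_q^\eta(s)$ and $s_js_j'\chi_q^\eta(s')$ in (12) are then integrable with zero mean. Hence

$$J_{\mathcal I}(q)=\lim_{\eta\to0}\sum_{j\in\mathcal I}E\left\{(s_j-\partial_{s_j})(s_j'-\partial_{s_j'})\chi_q^\eta(s-s')\right\}. \tag{35}$$

For $\eta>0$, the expectation may be taken inside the integral over $v$.

*2) One-dimensional factors:* Put $d=s-s'$, and define

$$m_l(v)=E\{e^{-vd_l^2}\},\qquad \alpha_l=-\frac{m_l'}{m_l},\qquad \delta_l=\frac{m_l''}{m_l}.$$

These functions satisfy

$$0\le\alpha_l\le2,\qquad 0\le\delta_l\le4+1/v. \tag{36}$$

To see this, let $Y=d_l^2$, so that $E\{Y\}=2$. The first bound holds because $Y$ and $e^{-vY}$ are negatively correlated. For the second, use Jensen's inequality $m_l\ge e^{-2v}$ together with

$$Y^2e^{-vY}=2Ye^{-vY}+Ye^{-2v}(Y-2)e^{-v(Y-2)}\le2Ye^{-vY}+\frac{Ye^{-2v}}{ev}.$$

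Next, let $\varphi_j$ be the characteristic function of $s_j$, and put $\psi_j(\omega)=\varphi_j'(\omega)+\omega\varphi_j(\omega)$. For a standard Gaussian variable $X$ and real $y$, we have $e^{-vy^2}=E\{e^{\mathrm i\sqrt{2v}Xy}\}$. It follows that

$$B_j(v):=E\left\{(s_j-\partial_{s_j})(s_j'-\partial_{s_j'})e^{-vd_j^2}\right\}=E\left\{|\psi_j(\sqrt{2v}X)|^2\right\}. \tag{37}$$

This is the analog of the square in (9). The equation $\psi_j\equiv0$ forces $\varphi_j(\omega)=e^{-\omega^2/2}$. Thus $B_j$ vanishes identically for a Gaussian source and is positive for all $v>0$ otherwise.

Zero mean and unit variance imply that $|\psi_j(\omega)|\le2|\omega|$ and that $\psi_j(\omega)=o(\omega)$ at the origin. Differentiating the Gaussian density in (37) gives

$$B_j'(v)=\frac1{2v}E\left\{(X^2-1)|\psi_j(\sqrt{2v}X)|^2\right\}.$$

By dominated convergence,

$$B_j(v)\le8v,\qquad B_j'\ \text{is bounded},\qquad B_j'(v)\to0\ \text{ as }v\to0. \tag{38}$$

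Finally, put

$$L_j=\prod_{l\ne j}m_l,\qquad \sigma_j=-\frac{L_j'}{L_j}=\sum_{l\ne j}\alpha_l,\qquad \lambda_j=\int_0^\infty B_jL_j\,\nu\,dv. \tag{39}$$

Since $0<L_j\le1$, we have $0\le\lambda_j\le8a$, and $\lambda_j=0$ exactly when $s_j$ is Gaussian.

*3) The coefficients:* Expand the powers of $q^Td$ in (33). For each monomial, the expectation in (35) factors over the sources. A factor that contains an odd power of $d_l$ vanishes, because it changes sign when $s_l$ and $s_l'$ are exchanged. This is also true for $l=j$. Only the terms

$$\sum_kz_kd_k^2\qquad\text{and}\qquad\sum_kz_k^2d_k^4+3\sum_{k\ne l}z_kz_ld_k^2d_l^2$$

remain, where the last sum is over ordered pairs. This proves the form (19).

For the powers $0$, $2$, and $4$, coordinate $j$ supplies the factors $B_j$, $-B_j'$, and $B_j''$. Any other coordinate $l$ supplies $m_l$, $m_l\alpha_l$, and $m_l\delta_l$. Derivatives of $B_j$ therefore occur only in the contributions of the $j$th term of (35) to $b_j$, $C_{jj}$, and $C_{jk}$. Integration by parts turns these into

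$$\begin{aligned}
\int\nu_1L_jB_j'&=-\int(\nu_1L_j)'B_j\\
\int\nu_2L_jB_j''&=\int(\nu_2L_j)''B_j\\
-3\int\nu_2L_j\alpha_kB_j'&=3\int(\nu_2L_j\alpha_k)'B_j
\end{aligned} \tag{40}$$

where each integral is the limit of an integral over $(\eta,\infty)$. The boundary terms at infinity vanish by exponential decay. Those at $\eta$ vanish in the limit by (36) and (38), since $\nu_1=O(v^{-1/2})$ and $\nu_2\le a$.

Every contribution of the $j$th term now has the form $\int B_jL_j\,\varpi\,dv$ for some weight $\varpi$. Table I lists the weights, with $j,k,l$ distinct. The bounds follow from (34), (36), the identity $4Ma=0.01$, and

$$\frac{L_j''}{L_j}=\sum_{l\ne j}\delta_l+\sum_{\substack{k,l\ne j\\k\ne l}}\alpha_k\alpha_l\le\frac Mv+4M^2,\qquad \delta_k+\alpha_k(\sigma_j-\alpha_k)\le\frac1v+4M.$$

**TABLE I. Contributions of Source $j$ to the Coefficients in (19)**

| Coefficient | Weight $\varpi$ | Bound |
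|---|---|---|
| $b_j$ | $\nu+\nu_1\sigma_j$ | $\lvert\varpi-\nu\rvert\le2Ma\,\nu$ |
| $b_k$ | $-\nu_1\alpha_k$ | $\lvert\varpi\rvert\le2a\,\nu$ |
| $C_{jj}$ | $\nu+2\nu_1\sigma_j+\nu_2L_j''/L_j$ | $\lvert\varpi-\nu\rvert\le6.01Ma\,\nu$ |
| $C_{jk}=C_{kj}$ | $-3\nu_1\alpha_k-3\nu_2[\delta_k+\alpha_k(\sigma_j-\alpha_k)]$ | $\lvert\varpi\rvert\le12.03a\,\nu$ |
| $C_{kk}$ | $\nu_2\delta_k$ | $\lvert\varpi\rvert\le2.01a\,\nu$ |
| $C_{kl}$ | $3\nu_2\alpha_k\alpha_l$ | $\lvert\varpi\rvert\le12a^2\nu$ |

Because $B_jL_j\ge0$, a bound $c\nu$ in the table contributes at most $c\lambda_j\le c\Lambda$. Summing over $j\in\mathcal I$, we find for $k\in\mathcal I$ and $l\ne k$ that

$$|b_k-\lambda_k|\le4Ma\Lambda,\qquad |C_{kk}-\lambda_k|\le8.02Ma\Lambda,\qquad |C_{kl}|\le24.09a\Lambda. \tag{41}$$

Both left-hand sides in (20) are thus at most $33Ma\Lambda=33\Lambda/400\le\Lambda/12$. □
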